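# The worst-case iteration count of generalized Benders decomposition with convex dual functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** generalized Benders decomposition; general dual function; iteration complexity; flags of polytopes

**Abstract.** We ask how long steep cuts can stall generalized Benders decomposition when the cuts are real-valued, continuous, convex and strong, and any optimal master solution may be selected. On a compact master domain, finite $\epsilon$-termination holds for all such instances exactly when the convex hull of the domain is a polytope. For a fixed $n$-dimensional polytope $P$, an objective with values in $[0,1]$, initial lower bound $0$, $\Lambda$-Lipschitz cuts and a fixed tolerance $\epsilon\le 1/2$, we prove that the worst-case number of iterations is asymptotic, as $\Lambda\to\infty$, to

$$\frac{\operatorname{flag}(P)}{n!}\left(\frac{\log\Lambda}{\log\log\Lambda}\right)^n,$$

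where $\operatorname{flag}(P)$ is the number of complete flags of faces of $P$. On every non-polytopal convex body the growth is strictly faster. For polytopes of dimension $n\ge2$ and large $\Lambda$, we also determine the order of the count jointly in $\Lambda$ and $\epsilon$.

## 1. Introduction

Benders decomposition (Benders, 1962; Geoffrion, 1972) minimizes a value function $f$ over a master domain $X$ by collecting lower estimates of $f$, called cuts. In the frameworks of Hooker and Ottosson (2003) and Bolusani and Ralphs (2022), a cut may be any minorant of $f$ that is *strong*, that is, exact at its generating point. Liu (preprint) showed that this does not ensure convergence on $X=[0,1]$. In that counterexample the objective is bounded, the slopes of the cuts blow up, and the lower bound never leaves its initial value. Liu restores termination through a condition called uniform local strongness.

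The cuts in the counterexample are concave, whereas classical Benders cuts are affine. We therefore ask whether steep *convex* cuts can stall the method in the same way, and for how long.

The available bounds are polynomial in the slope $\Lambda$ of the cuts. For the method of Kelley (1960), Lan (2022, Proposition 1) gives a bound of order $(\Lambda/\epsilon)^n$. Zhang and Sun (2022) obtain the same exponent for more general cuts in a multistage setting, with a lower bound of exponent $n/2-1$ in the convex case. We show that, for bounded objectives on a polytope, the true dependence on $\Lambda$ is polylogarithmic, and we find its exact leading term.

Our results concern real-valued convex cuts and arbitrary optimal master solutions. In items 2–4 the domain is fixed, $0\le f\le1$, the initial lower bound is $0$, and $\epsilon\le1/2$.

1. Strongness alone guarantees finite $\epsilon$-termination on a compact set $X$ if and only if $\operatorname{conv}X$ is a polytope.
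2. On an $n$-dimensional polytope $P$ and for fixed $\epsilon$, the worst-case count divided by $(\log\Lambda/\log\log\Lambda)^n$ tends to $\operatorname{flag}(P)/n!$. On all other convex bodies it tends to infinity.
3. For $n\ge2$ and large $\Lambda$, the count on $P$ has order $(\log\Lambda/\log\log\Lambda)^n+(\log\Lambda/\sqrt\epsilon)^{n-1}$, uniformly in $\epsilon$.
4. For mixed-binary domains with full-dimensional polytopal fibres, the constants in item 2 add over the fibres.

To our knowledge these iteration counts are new, but several ingredients have precedents. Flag numbers govern floating bodies of polytopes (Schütt, 1991) and volume growth in Hilbert geometry (Vernicos and Walsh, 2021), and we borrow the decomposition into flag simplices used in the latter work. Vernicos (2013) proved a dichotomy for Hilbert volume analogous to item 2. Polytopes and balls also behave differently for the metric entropy of convex functions (Gao and Wellner, 2017). In one dimension a stalled run resembles Newton's method, for which the trade-off between value and slope was analyzed by Radzik (1992).

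Section 2 sets up the framework. Section 3 identifies the domains that admit a counterexample with convex cuts. Section 4 determines the number of iterations, and Section 5 discusses the scope of the results.

## 2. Framework and stalling sequences

Let $X\subset\mathbb R^n$ be non-empty and compact, and let $f:X\to\mathbb R$ have the known lower bound $0$. Norms are Euclidean and logarithms are natural unless indicated otherwise.

**Definition 1 (Convex strong dual function).** *A convex strong dual function assigns to each $\hat x\in X$ a continuous convex function $\phi(\cdot,\hat x):\operatorname{conv}X\to\mathbb R$ such that $\phi(x,\hat x)\le f(x)$ for all $x\in X$ and $\phi(\hat x,\hat x)=f(\hat x)$.*

**Algorithm 1.** For $j=1,2,\dots$:

1. Choose any minimizer $x^j$ of $\max\{0,\phi(\cdot,x^1),\dots,\phi(\cdot,x^{j-1})\}$ over $X$. Let $LB_j$ be the minimum value.
2. Generate $\phi(\cdot,x^j)$ and set $UB_j=\min_{i\le j}f(x^i)$.
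3. Stop if $UB_j-LB_j\le\epsilon$.

Let $N_X(\Lambda,\epsilon)$ be the supremum of the number of iterations at which the stopping test fails. It is taken over all $f:X\to[0,1]$, all convex strong dual functions with $\Lambda$-Lipschitz cuts, and all runs. For objectives with values in $[0,M]$, the corresponding number is $N_X(\Lambda/M,\epsilon/M)$.

**Definition 2 (Stalling sequence).** *Let $x^1,\dots,x^N\in X$, let $\ell_1,\dots,\ell_N$ be affine functions, and put $h_i=\ell_i(x^i)$. These form a stalling sequence if*

- **(S1)** *$\ell_i\le1$ on $X$ and $\|\nabla\ell_i\|\le\Lambda$ for all $i$;*
- **(S2)** *$h_i>\epsilon$ for all $i$;*
- **(S3)** *$\ell_i(x^j)\le0$ and $\ell_j(x^i)\le h_i$ whenever $i<j$.*

These properties pass to subsequences.

**Proposition 3.** *$N_X(\Lambda,\epsilon)$ is the supremum of the lengths of stalling sequences. It is unchanged if only affine cuts are allowed. It is also unchanged if convex cuts are allowed but, among the counted iterations, every master problem after the first must have a unique solution.*

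*Proof.* Suppose that the test fails at iterations $1,\dots,N$. A convex $\Lambda$-Lipschitz function on $\operatorname{conv}X$ extends to such a function on $\mathbb R^n$. Hence $\phi(\cdot,x^i)$ has an affine minorant of slope at most $\Lambda$ that is exact at $x^i$. Subtract $LB_N\ge0$ from it to obtain $\ell_i$. Then (S1)–(S3) follow from validity of the cuts and from

$$f(x^i)\ge UB_N>LB_N+\epsilon,\qquad \phi(x^j,x^i)\le LB_j\le LB_N\quad(i<j).$$

Conversely, take a stalling sequence. Its points are distinct, and $f=\max\{0,\ell_1,\dots,\ell_N\}$ satisfies $f(x^i)=h_i$. Use the cut $\ell_i$ at $x^i$ and any active piece of $f$ elsewhere. Then $x^1,\dots,x^N$ is a run with $LB_j=0$ and $UB_j>\epsilon$.

To remove ties when $N\ge2$, let $D=\operatorname{diam}X$, choose $0<\eta<\min\{\Lambda D,\min_ih_i-\epsilon\}$, and put

$$\psi_i(x)=\eta\left(1-2^{-i}+2^{-i-1}\|x-x^{i+1}\|/D\right),\qquad i<N. \tag{1}$$

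On $X$ we have $0\le\psi_1\le\psi_2\le\dots<\eta$. Replace $f$ by $\max\{\eta,f\}$, use the cut $\max\{\ell_i,\psi_i\}$ at $x^i$ for $i<N$, and use an active piece elsewhere. After $i<N$ cuts, the master objective is at least $\psi_i$ and equals $\psi_i$ at $x^{i+1}$. Its unique minimizer is therefore $x^{i+1}$, and the gap remains larger than $\epsilon$. □

## 3. Counterexamples with convex cuts

In this section there is no bound on the slopes. We use two classical facts. A finite convex function on a polytope is upper semicontinuous (Gale, Klee and Rockafellar, 1968). The exposed points of a compact convex set are dense in its extreme points (Rockafellar, 1970, Theorem 18.6).

**Theorem 4.** *If $\operatorname{conv}X$ is a polytope, then every run of Algorithm 1 with a convex strong dual function and $\epsilon>0$ is finite. Otherwise, there is an instance with affine cuts, $0\le f\le1$ and $\min f=0$ that has, for every $\epsilon<1$, an infinite run with $LB_j=0$ and $UB_j=1$ for all $j$.*

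*Proof.* Let $P=\operatorname{conv}X=\{x:s_1(x),\dots,s_m(x)\ge0\}$ with each $s_k$ affine. The function $F=\sup_{\hat x\in X}\phi(\cdot,\hat x)$ is convex and lower semicontinuous on $P$. It equals $f$ on $X$, which contains the vertices of $P$. Thus $F$ is finite, and hence continuous, on $P$.

In an infinite run, $\phi(x^j,x^i)<F(x^j)-\epsilon$ for all $i<j$. Pass to a convergent subsequence along which every $s_k(x^i)$ is monotone. Each of these sequences either has a positive limit or is non-increasing. In both cases $s_k(x^{i+1})\le2s_k(x^i)$ for large $i$, so $y^i=2x^i-x^{i+1}$ belongs to $P$. Convexity gives

$$2F(x^i)\le\phi(x^{i+1},x^i)+\phi(y^i,x^i)<F(x^{i+1})+F(y^i)-\epsilon .$$

The three points have the same limit, which contradicts the continuity of $F$.

If $\operatorname{conv}X$ is not a polytope, it has infinitely many exposed points, all in $X$. Choose distinct exposed points $x^i\to\bar x$ with $x^i\ne\bar x$, and pairwise disjoint open balls $B_i\ni x^i$ that avoid $\bar x$. Let $s_i$ be affine and non-negative on $X$, and vanish on $X$ only at $x^i$. Scale it so that $s_i\ge1$ on $X\setminus B_i$.

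Put $\ell_i=1-s_i$ and $f=\max\{0,\sup_i\ell_i\}$. At each point of $X$ at most one $\ell_i$ is positive, so an active piece exists and provides a strong affine cut. We have $f(\bar x)=0$, and $x^1,x^2,\dots$ is the required run. □

Adding the functions (1) with $\eta=1/4$ turns this counterexample into one with convex cuts and no ties after the first iteration.

**Remark 1.** The first part of Theorem 4 does not follow from uniform local strongness, which requires the error of a cut to be uniformly small near its generating point. On $[0,1]^2$, take $f\equiv1$, the cut $1-x_1/t$ at $(0,t)$ for $t>0$, and the constant cut elsewhere. Theorem 4 applies, although that condition fails.

## 4. Worst-case number of iterations

A convex body is a compact convex set with non-empty interior. A *flag* of an $n$-dimensional polytope $P$ is a chain of faces $E_0\subset E_1\subset\dots\subset E_n=P$ with $\dim E_k=k$. Throughout this section,

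$$T=\log\Lambda,\qquad 0<\epsilon\le\tfrac12 .$$

**Theorem 5.** *Let $X\subset\mathbb R^n$, $n\ge1$, be a convex body, and fix $\epsilon$. Then*

$$\lim_{\Lambda\to\infty}\frac{N_X(\Lambda,\epsilon)}{(T/\log T)^n}=\begin{cases}\operatorname{flag}(X)/n!&\text{if $X$ is a polytope,}\\+\infty&\text{otherwise.}\end{cases}$$

The limit does not depend on $\epsilon$. For a simple polytope it is the number of vertices, so it equals $n+1$ for a simplex and $2^n$ for a box. The tolerance enters through a second term.

**Theorem 6.** *Let $P\subset\mathbb R^n$ be a polytope of dimension $n\ge2$, and put*

$$V=\frac{\operatorname{flag}(P)}{n!}\left(\frac{T}{\log T}\right)^n,\qquad S=\left(\frac{T}{\sqrt\epsilon}\right)^{n-1},\qquad\rho=\frac{\log\log T}{\log T}.$$

*There are positive constants $c,C,\Lambda_0$, depending only on $P$, such that for all $\Lambda\ge\Lambda_0$ and $0<\epsilon\le1/2$,*

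$$\max\{(1-C\rho)V,\;cS\}\le N_P(\Lambda,\epsilon)\le(1+C\rho)V+CS .$$

Both theorems follow from Propositions 9–12 below. We use the notation $V$ and $\rho$ also for $n=1$. Implicit constants depend only on the domain, and $\Lambda$ is assumed to exceed a threshold depending only on the domain.

### 4.1. Flag coordinates

Let $P$ have $m$ facets. For each facet $G$, let $s_G$ be its affine slack function, scaled so that $0\le s_G\le1/2$ on $P$. Given a flag, let $b_k$ be the barycenter of $E_k$, and put

$$x(u)=b_0+\sum_{k=1}^nu_k(b_k-b_{k-1}),\qquad\Delta=\{u:1\ge u_1\ge\dots\ge u_n\ge0\}.$$

The $\operatorname{flag}(P)$ simplices $x(\Delta)$ form the barycentric subdivision of $P$. Set $u_0=1$, $u_{n+1}=0$, and

$$k(G)=\min\{k:E_k\not\subset G\}.$$

Every proper face, including the empty one, is the intersection of the facets containing it. Hence $k(G)$ takes all the values $0,\dots,n$. Let $\kappa$ be the smallest positive value of any $s_G$ at the barycenter of a face.

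**Lemma 7.** *For $u\in\Delta$, every facet $G$ and $1\le k\le n$,*

$$\kappa u_{k(G)}\le s_G(x(u))\le\tfrac12u_{k(G)},\qquad x(u\pm\kappa u_ke_k)\in P .$$

*Proof.* We have $s_G(b_j)=0$ for $j<k(G)$, and $s_G(b_j)\in[\kappa,1/2]$ otherwise. The first claim follows from

$$s_G(x(u))=\sum_{j\ge k(G)}(u_j-u_{j+1})\,s_G(b_j). \tag{2}$$

The displacement in the second claim leaves $s_G$ unchanged if $k<k(G)$. Otherwise it changes $s_G$ by at most $\kappa u_k/2\le\kappa u_{k(G)}$. □

### 4.2. Upper bound on a polytope

Put $\nu=\max\{n-1,1\}/2$, and write $\operatorname{osc}_Qg=\sup_Qg-\inf_Qg$. The next lemma adapts the device of moving points along unit normals, due to Dudley (1974) and Bronshteyn and Ivanov (1975).

**Lemma 8.** *Suppose that a sequence satisfies (S2) and (S3), its points lie in an axis-parallel box $Q$, and $\operatorname{osc}_Q\ell_i\le\omega$ for all $i$. Then its length is at most $1+O((\omega/\epsilon)^\nu)$.*

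*Proof.* By adding a dummy variable if necessary, assume $n\ge2$. Rescale $Q$ to the unit cube, so that $g_i=\nabla\ell_i$ satisfies $\|g_i\|\le\omega$. Discard the last term. By (S3), the remaining terms satisfy $h_i\le\sqrt n\|g_i\|$.

For integers $a,b\ge0$, put $h=(5/4)^a\epsilon$ and $\gamma=(4/5)^b\omega$. Consider the group of indices with

$$h\le h_i<\tfrac54h,\qquad\tfrac45\gamma<\|g_i\|\le\gamma .$$

If this group is non-empty, then $d:=h/\gamma\le\sqrt n$. Let $w_i=g_i/\|g_i\|$. For $i<j$ in the group, (S3) gives

$$w_i\cdot(x^j-x^i)\le-d,\qquad w_j\cdot(x^i-x^j)\le d/2 .$$

Consequently, the points $z^i=x^i+w_i$ satisfy

$$\|z^i-z^j\|^2\ge4(w_i-w_j)\cdot(x^i-x^j)\ge2d .$$

The same two inequalities give $1-d/2\le\operatorname{dist}(z^i,Y)\le1$, where $Y$ is the convex hull of the points $x^i$ in the group.

The balls of radius $\sqrt d/2$ about the $z^i$ are therefore disjoint and lie in

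$$\{z:|\operatorname{dist}(z,Y)-1|\le(d+\sqrt d)/2\}.$$

This set has volume $O(\sqrt d)$. For $d<1$ this follows from Steiner's formula, since $Y$ lies in the unit cube. For $1\le d\le\sqrt n$ it follows from boundedness. The group thus has $O(d^{-\nu})$ members. Since $d^{-\nu}=(\omega/\epsilon)^\nu(4/5)^{\nu(a+b)}$, summing over $a$ and $b$ proves the lemma. □

**Proposition 9.** *For $n\ge1$, $N_P(\Lambda,\epsilon)\le(1+O(\rho))V+O(T^{n-1}\epsilon^{-\nu})$.*

*Proof.* We bound the length of a stalling sequence whose points lie in one simplex $x(\Delta)$, and then multiply by $\operatorname{flag}(P)$. Write $x^i=x(u^i)$ and regard the $\ell_i$ as functions of $u$. The convex function

$$F=\max\{\epsilon,\ell_1,\dots,\ell_N\}$$

has values in $[\epsilon,1]$ on $\Delta$ and satisfies $F(u^i)=h_i$.

Let $J=\lceil\log_2\Lambda\rceil$. Put $I_a=(2^{-a-1},2^{-a}]$ for $0\le a<J$, and $I_J=[0,2^{-J}]$. The *cells* $q=I_{a_1}\times\dots\times I_{a_n}$ with $a_1\le\dots\le a_n$ cover $\Delta$. Call a cell *regular* if $a_1\ge1$, $a_n<J$, and $a_{k+1}\ge a_k+3$ for all $k<n$.

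*Step 1: irregular cells.* There are $O(T^{n-1})$ of them. By (S1) and Lemma 7,

$$u^i_k|\partial_k\ell_i|\le1/\kappa,\qquad|\partial_k\ell_i|\le\Lambda\operatorname{diam}P .$$

If $u^i\in q$, the $k$th side of $q$ has length at most $\max\{u^i_k,1/\Lambda\}$. Thus $\operatorname{osc}_q\ell_i=O(1)$. By Lemma 8, the irregular cells contain $O(T^{n-1}\epsilon^{-\nu})$ points in total.

*Step 2: estimates on regular cells.* For a regular cell $q$, the enlarged box

$$q^*=\prod_k[2^{-a_k-2},2^{-a_k+1}]$$

lies in $\Delta$. Consider the points of $\Delta$ with all coordinates in $\{1,2^{-1},\dots,2^{-J-1}\}$. An *edge* joins two such points that differ in a single coordinate, by a factor of two. The edges lie on $O(T^{n-1})$ lines, and each edge lies in $O(1)$ of the boxes $q^*$.

Let $\omega_q$ be the largest absolute increment of $F$ along an edge in $q^*$, and let $\mu_q=\min_{q^*}F$. With $A=24n^2$, we claim that

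$$\operatorname{osc}_{q^*}F\le A\omega_q,\qquad\sum_ku^i_k|\partial_k\ell_i|\le A\omega_q\quad\text{for }u^i\in q. \tag{3}$$

Both statements are invariant under coordinate scaling, so take $q^*=[1,8]^n$ and $q=(2,4]^n$. The maximum $M$ of $F$ on $q^*$ is attained at a corner. Every corner is at most $2n$ edges from $z=(4,\dots,4)$, so $F(z)\ge M-2n\omega_q$. For $u\in q^*$, the point $u'=(3z-u)/2$ lies in $q^*$, and $z=\frac13u+\frac23u'$. Hence

$$F(u)\ge3F(z)-2M\ge M-6n\omega_q .$$

Since $u^i\pm e_k\in q^*$, we also obtain $|\partial_k\ell_i|\le M-F(u^i)\le6n\omega_q$. This proves (3).

Put $\tau_q=A\omega_q/\mu_q$. For $u^i\in q$ and $j>i$, (S3) gives $\mu_q\le\ell_i(u^i)-\ell_i(u^j)$. Therefore, for any $\lambda>0$,

$$|u^j_k-u^i_k|\le\lambda u^i_k\ \text{ for all }k\quad\Longrightarrow\quad\tau_q\ge1/\lambda. \tag{4}$$

Set

$$r=\left\lfloor\log_2\frac{T}{(\log T)^{n+2}}\right\rfloor,\qquad R=2^r .$$

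We divide the regular cells into three classes according to $\tau_q$. We use the fact that, along any segment, $F$ is first non-increasing and then non-decreasing.

*Step 3: cells with $\tau_q\ge1$.* Fix an integer $t\ge0$ and consider those with $2^{-t-1}<\omega_q\le2^{-t}$. By (3), $F\le2A2^{-t}$ on $q^*$. The function $\min\{F,2A2^{-t}\}$ has total variation at most $4A2^{-t}$ on each line. Hence its absolute increment exceeds $2^{-t-1}$ on only $O(1)$ edges per line, and there are $O(T^{n-1})$ such cells.

In each of them, (3) gives $\operatorname{osc}_q\ell_i\le A2^{-t}$ for $u^i\in q$, and $A2^{-t}\ge\mu_q\ge\epsilon$. By Lemma 8, each contains $O((2^{-t}/\epsilon)^\nu)$ points. Summing over $t$ gives $O(T^{n-1}\epsilon^{-\nu})$ points.

*Step 4: cells with $1/R\le\tau_q<1$.* By (4) with $\lambda=1$, each contains at most one point. Moreover $F\le2\mu_q$ on $q^*$, so $\log F$ changes by at least $\omega_q/(2\mu_q)\ge1/(2AR)$ along some edge in $q^*$. The total variation of $\log F$ on a segment of $\Delta$ is at most $2\log(1/\epsilon)$. The number of these cells is therefore

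$$O\big(RT^{n-1}\log(1/\epsilon)\big).$$

If $\epsilon\ge T^{-4}$, this is $O(V/\log T)$. Otherwise $R\le T<\epsilon^{-1/4}$, and it is $O(T^{n-1}\epsilon^{-\nu})$.

*Step 5: cells with $\tau_q<1/R$.* Group these cells by the vector $(\lfloor a_1/r\rfloor,\dots,\lfloor a_n/r\rfloor)$. Two points in the same group have coordinate ratios between $1/R$ and $R$. By (4) with $\lambda=R$, each group contains at most one point. The vectors are non-decreasing, so the number of groups is at most

$$\binom{\lfloor J/r\rfloor+n}{n}=\frac{1+O(\rho)}{n!}\left(\frac T{\log T}\right)^n .$$

Adding the contributions of Steps 1, 3, 4 and 5 completes the proof. □

### 4.3. Lower bounds on a polytope

The leading term is attained by the tangents of a shifted logarithmic barrier.

**Proposition 10.** *For $n\ge1$, $N_P(\Lambda,\epsilon)\ge(1-O(1/\log T))V$.*

*Proof.* Put $\sigma_G=s_G+1/\Lambda$ and

$$f=\frac34-\frac1{4mT}\sum_G\log\sigma_G .$$

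On $P$, this function is convex, takes values in $[3/4,1]$, and has slope $O(\Lambda/T)$, which is at most $\Lambda$. Its tangent $\ell_p$ at $p\in P$ satisfies, for $x\in P$,

$$\ell_p(x)=f(p)+\frac1{4mT}\sum_G\left(1-\frac{\sigma_G(x)}{\sigma_G(p)}\right)\le2-\frac1{4mT}\max_G\frac{\sigma_G(x)}{\sigma_G(p)}. \tag{5}$$

Let $R=16mT/\kappa$ and $K=\lfloor T/\log R\rfloor$. For every flag and all integers $0=a_0<a_1<\dots<a_n\le K$, take the point

$$p=x(R^{-a_1},\dots,R^{-a_n}),$$

and give it the label $\alpha=(\alpha_G)_G$ with $\alpha_G=a_{k(G)}$. Since $R^{-K}\ge1/\Lambda$, Lemma 7 gives

$$\kappa R^{-\alpha_G}\le\sigma_G(p)\le2R^{-\alpha_G}.$$

The labels are pairwise different. Indeed, the distinct entries of a label are $a_0,\dots,a_n$, and for $k<n$ the face $E_k$ is the intersection of the facets with $\alpha_G>a_k$.

List the points in non-increasing order of $\sum_G\alpha_G$. If $p$ precedes $p'$, then $\alpha'_G<\alpha_G$ for some $G$. For this facet, $\sigma_G(p')/\sigma_G(p)\ge\kappa R/2=8mT$, so (5) gives $\ell_p(p')\le0$. The remaining conditions of Definition 2 hold because the $\ell_p$ are tangents of $f$. The length of the sequence is

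$$\operatorname{flag}(P)\binom Kn=(1-O(1/\log T))V .\qquad\square$$

**Proposition 11.** *For $n\ge2$, $N_P(\Lambda,\epsilon)\ge cS$ for a constant $c>0$.*

*Proof.* Fix a flag and facets $G_k$ with $k(G_k)=k$, and put $y_k=s_{G_k}$ for $1\le k\le n$. The system (2) is triangular, so $y_1,\dots,y_n$ are affine coordinates on $\mathbb R^n$.

Set $y_0=1$. We first check that any point with $0<y_k\le\kappa y_{k-1}$ for all $k$ belongs to $P$. By (2), $u_n>0$. Suppose that $1\le k<n$ and $u_j\ge u_{j+1}$ for all $j>k$. Then (2) gives $u_{k+1}\le y_{k+1}/\kappa\le y_k$, and hence

$$(u_k-u_{k+1})s_{G_k}(b_k)\ge y_k-u_{k+1}/2\ge0 .$$

By backward induction, $u_1\ge\dots\ge u_n\ge0$. Finally $u_1\le y_1/\kappa\le1$, so $u\in\Delta$.

Let $\theta=\sqrt{12n\epsilon}$. Consider all points $p$ with

$$y_k(p)=\exp\left(-\frac{kT}{2n}-\theta z_k\right),\qquad z\in\mathbb Z^n,\quad\sum_kz_k=0,\quad|\theta z_k|\le\frac T{8n}.$$

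They satisfy $y_k/y_{k-1}\le e^{-T/(4n)}\le\kappa$, so they lie in $P$. They also satisfy $y_k\ge\Lambda^{-3/4}$. Choosing $z_1,\dots,z_{n-1}$ freely with $|z_k|\le T/(8n^2\theta)$ shows that there are at least $(T/(8n^2\theta))^{n-1}$ of them. Define

$$\ell_p(x)=\frac32\epsilon+\frac1{4n}\sum_k\left(1-\frac{y_k(x)}{y_k(p)}\right).$$

Then $\ell_p\le1$ on $P$, its slope is $O(\Lambda^{3/4})$, and $\ell_p(p)>\epsilon$.

For $p'\ne p$, the numbers $\xi_k=\log(y_k(p')/y_k(p))$ sum to zero, and one of them is at least $\theta$. Thus

$$\sum_k(e^{\xi_k}-1)=\sum_k(e^{\xi_k}-1-\xi_k)\ge\theta^2/2=6n\epsilon .$$

It follows that $\ell_p(p')\le0$. The points form a stalling sequence in any order. □

### 4.4. Non-polytopal master domain

**Proposition 12.** *If a convex body $X$ is not a polytope, then $N_X(\Lambda,\epsilon)/(T/\log T)^n\to\infty$.*

*Proof.* Necessarily $n\ge2$, and $X$ has infinitely many exposed points. We construct a stalling sequence near each of them. Let $X$ contain the ball of radius $r_0$ about $o$. Let $v$ be exposed, and let the affine function $s$ be non-negative on $X$ and vanish there only at $v$. Put

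$$K=\left\lfloor\frac{T}{2n^2\log T}\right\rfloor,\qquad w_k=(8K)^{-k},\qquad R=1/w_n .$$

Summing a geometric series gives

$$(2K+1)\sum_{j=k+1}^nw_j\le w_k/2,\qquad0\le k\le n. \tag{6}$$

For each word $\pi$ of length at most $n$ over $\{1,\dots,K\}$, we define an interior point $p(\pi)$ and an affine subspace $H(\pi)\ni p(\pi)$ of dimension $n-|\pi|$. Start with $p(\emptyset)=o$ and $H(\emptyset)=\mathbb R^n$. For $|\pi|<n$, choose $v_\pi\in H(\pi)\cap\partial X$ and a non-constant affine function $s_\pi$ that is non-negative on $X$ and vanishes at $v_\pi$. For the empty word, use $v$ and $s$. Note that $s_\pi(p(\pi))>0$. For $1\le t\le K$, set

$$p(\pi,t)=v_\pi+R^{-t}(p(\pi)-v_\pi),\qquad H(\pi,t)=H(\pi)\cap\{s_\pi=R^{-t}s_\pi(p(\pi))\}.$$

For a word $a$ of length $n$, write $s_{a,k}=s_{(a_1,\dots,a_{k-1})}$ and define

$$h_a=\frac12+2\sum_{k=1}^nw_ka_k,\qquad\ell_a(x)=h_a+\sum_{k=1}^nw_k\left(1-\frac{s_{a,k}(x)}{s_{a,k}(p(a))}\right).$$

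Then $h_a>\epsilon$. By (6), $h_a+\sum_{k=1}^nw_k\le1$, so $\ell_a\le1$ on $X$. The ball of radius $r_0R^{-nK}$ about $p(a)$ lies in $X$. Hence $\|\nabla\ell_a\|\le R^{nK}/r_0\le\sqrt\Lambda/r_0\le\Lambda$.

Suppose that $a$ and $b$ first differ at position $k$. In $\ell_a(p(b))$, the summands before the $k$th vanish, and the $k$th equals $w_k(1-R^{a_k-b_k})$. If $b_k<a_k$, then

$$\ell_a(p(b))\le1-w_kR\le0 .$$

If $b_k>a_k$, then (6) gives

$$\ell_a(p(b))\le h_a+w_k+\sum_{j>k}w_j\le h_a+2w_k-2K\sum_{j>k}w_j\le h_b .$$

In decreasing lexicographic order, we therefore obtain a stalling sequence of length $K^n$.

Finally, if $x\in X$ and $\ell_a(x)>0$, then $s(x)<s(p(a))/w_1\le(8K)^{1-n}s(o)$. The set where some $\ell_a$ is positive, which contains all the points $p(a)$, thus shrinks to $v$ as $\Lambda\to\infty$. For any fixed number $B$ of exposed points, these sets are eventually disjoint, and the $B$ sequences can be concatenated. The lower limit of the ratio is at least $B(2n^2)^{-n}$, and $B$ is arbitrary. □

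This completes the proofs of Theorems 5 and 6.

**Remark 2.** The polylogarithmic bound needs convex cuts. With $f\equiv1$ and the reverse norm cuts $1-\Lambda\|x-\hat x\|$, every $1/\Lambda$-separated subset of $P$ can be visited by a run. The count then has order at least $\Lambda^n$.

### 4.5. Mixed-binary master domain

**Corollary 13.** *Let $X=\bigcup_{z\in Z}\{z\}\times P_z$, where $\emptyset\ne Z\subseteq\{0,1\}^d$ and each $P_z\subset\mathbb R^n$ is a polytope of dimension $n\ge1$. For fixed $\epsilon\in(0,1/2]$,*

$$\lim_{\Lambda\to\infty}\frac{N_X(\Lambda,\epsilon)}{(T/\log T)^n}=\frac1{n!}\sum_{z\in Z}\operatorname{flag}(P_z).$$

*Proof.* A stalling sequence restricts to a stalling sequence on each fibre, so Theorem 5 gives the upper bound.

For the lower bound, let $D=\operatorname{diam}X$. On each $P_{\hat z}$, take a longest stalling sequence with slope bound $\Lambda'$, and replace each of its functions $\ell(y)$ by

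$$\ell(y)-(1+\Lambda'D)\|z-\hat z\|_1 .$$

This expression is affine for $z\in[0,1]^d$ and non-positive on every other fibre. Its slope is at most $\Lambda$ if $\Lambda'$ is a sufficiently small constant multiple of $\Lambda$. The sequences can therefore be concatenated. Since $\log\Lambda'=T+O(1)$, Theorem 5 gives the result. □

## 5. Conclusion

For real-valued convex strong cuts, the shape of the master domain decides whether generalized Benders decomposition can stall forever. On a polytope it cannot, and for bounded objectives at fixed tolerance the number of flags gives the exact leading constant in the cost of steep cuts.

The results do not cover feasibility cuts, and the constants in Theorem 6 depend on the polytope. The lower bounds are realized by affine cuts with a suitable choice among optimal master solutions, and by convex cuts with no ties after the first iteration. For affine cuts combined with a prescribed tie-breaking rule, we claim only the upper bounds.

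## References

Benders, J.F., 1962. Partitioning procedures for solving mixed-variables programming problems. Numerische Mathematik 4, 238–252.

Bolusani, S., Ralphs, T.K., 2022. A framework for generalized Benders' decomposition and its application to multilevel optimization. Mathematical Programming 196, 389–426.

Bronshteyn, E.M., Ivanov, L.D., 1975. The approximation of convex sets by polyhedra. Siberian Mathematical Journal 16, 852–853.

Dudley, R.M., 1974. Metric entropy of some classes of sets with differentiable boundaries. Journal of Approximation Theory 10, 227–236.

Gale, D., Klee, V., Rockafellar, R.T., 1968. Convex functions on convex polytopes. Proceedings of the American Mathematical Society 19, 867–873.

Gao, F., Wellner, J.A., 2017. Entropy of convex functions on $\mathbb R^d$. Constructive Approximation 46. arXiv:1502.01752.

Geoffrion, A.M., 1972. Generalized Benders decomposition. Journal of Optimization Theory and Applications 10, 237–260.

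Hooker, J.N., Ottosson, G., 2003. Logic-based Benders decomposition. Mathematical Programming 96, 33–60.

Kelley, J.E., 1960. The cutting-plane method for solving convex programs. Journal of the SIAM 8, 703–712.

Lan, G., 2022. Complexity of stochastic dual dynamic programming. Mathematical Programming 191. arXiv:1912.07702.

Liu, B., preprint. A sufficient convergence condition for generalized Benders decomposition with general dual functions.

Radzik, T., 1992. Newton's method for fractional combinatorial optimization. Proceedings of the 33rd Symposium on Foundations of Computer Science, 659–669.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press.

Schütt, C., 1991. The convex floating body and polyhedral approximation. Israel Journal of Mathematics 73, 65–77.

Vernicos, C., 2013. Asymptotic volume in Hilbert geometries. Indiana University Mathematics Journal 62. arXiv:1207.1142.

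Vernicos, C., Walsh, C., 2021. Flag-approximability of convex bodies and volume growth of Hilbert geometries. Annales Scientifiques de l'École Normale Supérieure 54. arXiv:1809.09471.

Zhang, S., Sun, X.A., 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. Mathematical Programming 196. arXiv:1912.13278.
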